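\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\trace}{Tr}
\newcommand{\Tr}[1]{\trace\left[#1\right]}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{Rem}[thm]{Remark}

\begin{document}

\title{A Short Proof of the Entropic Quantum Central Limit Theorem for Qudits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the entropic quantum central limit theorem (q-CLT) of Bu, Gu, and Jaffe, with the original constants. The theorem concerns any state of $n$ qudits of odd prime dimension, convolved repeatedly with itself by a discrete beam splitter with nonzero parameters. It says that the relative entropy between the output and its mean state decays exponentially, with a bound given by the magic gap. The original proof combines a Fourier estimate with a structure theory of mean states that rests on a Clifford normal form. We keep the Fourier estimate and replace the structure theory by one average over a finite group. The same argument proves the R\'enyi version for orders $\alpha\geq1$, and the qubit versions for an odd number of inputs. For finite $\alpha$ it gives twice the exponent stated in the original R\'enyi theorem.
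\end{abstract}

\begin{IEEEkeywords}
Central limit theorem, quantum convolution, relative entropy, mean state, magic gap
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{ntropic} central limit theorems measure the approach to a Gaussian limit by relative entropy. For random variables the subject goes back to Linnik~\cite{Linnik} and Barron~\cite{Barron}. For bosonic systems, Cushen and Hudson~\cite{CH} proved a quantum central limit theorem, and rates of convergence in relative entropy were found in~\cite{BDLR,BGM}.

Bu, Gu, and Jaffe developed a counterpart for discrete-variable (DV) systems~\cite{BGJa,BGJb,BGJc}. They defined a convolution $\boxtimes$ of qudit states and attached to each state $\rho$ a stabilizer state $\M(\rho)$, its mean state, which takes the place of the Gaussian. Their entropic q-CLT~\cite[Theorem~15]{BGJ} bounds the relative entropy between $\boxtimes^N\rho$ and its mean state by
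\[
\log\left[1+(1-MG(\rho))^{2N}\left(R(\rho)\Tr{\rho^2}-1\right)\right].
\]
Here $MG(\rho)$ is the magic gap and $R(\rho)$ is the rank of $\M(\rho)$.

Their proof has two parts. The first identifies the relative entropy as $\log R(\rho)-S(\boxtimes^N\rho)$ and computes $R(\rho)$. The second bounds the entropy through the purity and estimates the purity by Parseval's identity. The second part is brief, and most of the work lies in the first, which is imported from~\cite{BGJb}. There one shows that the Weyl operators occurring in $\M(\rho)$ commute, chooses generators, moves them to $Z_1,\dots,Z_r$ by a Clifford unitary, and writes the mean state as a twirl over the remaining qudits. Xiong \emph{et al.}~\cite[\S IV-A]{XKZFW} recently gave a more compact account of this structure, again through a symplectic basis and a Clifford normal form.

In this paper we show that the q-CLT needs none of that theory. The terms in the sum defining $\M(\rho)$ are exactly the phase multiples $g$ of Weyl operators that solve $g\rho=\rho$. The solutions form a group, so their average is a projection that fixes $\rho$. This one observation gives the entropy identity, the rank, and the invariance that the Fourier estimate requires.

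The individual tools are known. Averaging a group to obtain a projection is standard for stabilizer codes~\cite{Gottesman,GW}. The Pauli operators fixing a general pure state underlie the stabilizer nullity of~\cite{BCHK}. Wang \emph{et al.}~\cite[\S II]{WYWXF} define the same group for mixed states, and write stabilizer-projection states as sums over it. The relation between expectations of modulus one and eigenspaces appears in~\cite[Lemma~14]{BGJb} and~\cite[Lemma~4]{XKZFW}. The purity estimate is that of~\cite{BGJa,BGJ}. It parallels the method of Diaconis and Shahshahani for random walks~\cite{DS} and the $\chi^2$ method for quantum Markov chains~\cite{TKRWV}. Our contribution is the shorter route through these tools, together with the refinements listed next.

\subsubsection{Summary of main results}
In \S\ref{sec:qudit} we prove the entropic q-CLT for every state on qudits of odd prime dimension and every discrete beam splitter with nonzero parameters (Theorem~\ref{thm:main}). The complete argument consists of Lemma~\ref{lem:dual}, Lemma~\ref{lem:avg}, and the proof of that theorem. Beyond linear algebra, it uses only the concavity of the logarithm.

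We then deduce the trace-distance version (Corollary~\ref{cor:trace}) and the R\'enyi version for $1\leq\alpha\leq\infty$ (Theorem~\ref{thm:renyi}). For a fixed state and finite $\alpha$, our R\'enyi bound is of order $(1-MG(\rho))^{2N}$, compared with $(1-MG(\rho))^{N}$ in~\cite[Theorem~18]{BGJ}.

In \S\ref{sec:qubit} we obtain both theorems for the convolution of an odd number of copies of a qubit state.

\section{Preliminary}

Let $d$ be a prime and $\omega=e^{2\pi i/d}$. The space $(\mathbb{C}^d)^{\otimes n}$ has the basis $\{\ket{k}:k\in\Z_d^n\}$. For $p,q\in\Z_d^n$, put
\[
Z^p\ket{k}=\omega^{p\cdot k}\ket{k},\qquad X^q\ket{k}=\ket{k+q}.
\]
The Weyl operator with label $x=(p,q)\in V^n:=\Z_d^n\times\Z_d^n$ is
\[
w(x)=\zeta^{-p\cdot q}Z^pX^q .
\]
Here $\zeta=\omega^{(d+1)/2}$ for odd $d$. For $d=2$ we take $\zeta=i$ and regard the entries of $p,q$ as the integers $0,1$. The Weyl operators are unitary, $w(0)=I$, and $w(x)w(y)$ equals $w(x+y)$ up to a phase. They form an orthogonal basis of the operators, with $\Tr{w(x)^\dag w(y)}=d^n\delta_{x,y}$.

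\begin{Def}[\bf Characteristic function]
For an $n$-qudit state $\rho$, set
\[
\Xi_\rho(x)=\Tr{\rho\,w(x)^\dag},\qquad G_\rho=\{x:|\Xi_\rho(x)|=1\}.
\]
\end{Def}

We have $|\Xi_\rho|\leq1$ and $\Xi_\rho(0)=1$. Orthogonality gives Parseval's identity
\begin{equation}\label{eq:parseval}
d^n\Tr{\rho^2}=\sum_{x\in V^n}|\Xi_\rho(x)|^2 .
\end{equation}

\subsection{Basic properties of quantum convolution}

The next three definitions are due to Bu, Gu, and Jaffe~\cite{BGJa,BGJ}.

\begin{Def}[\bf Mean state]
The mean state of $\rho$ is the operator
\[
\M(\rho)=\frac1{d^n}\sum_{x\in G_\rho}\Xi_\rho(x)\,w(x),
\]
and $R(\rho)$ denotes its rank.
\end{Def}

This operator has trace one. Its positivity is part of Lemma~\ref{lem:avg}.

\begin{Def}[\bf Magic gap]
Set
\[
MG(\rho)=1-\max\{|\Xi_\rho(x)|:0<|\Xi_\rho(x)|<1\},
\]
with $MG(\rho)=0$ if there is no such $x$.
\end{Def}

In either case, $|\Xi_\rho(x)|\leq1-MG(\rho)$ for all $x\notin G_\rho$.

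\begin{Def}[\bf Quantum convolution]\label{def:conv}
Let $d$ be an odd prime, and let $s,t\in\Z_d$ be nonzero with $s^2+t^2=1$. The discrete beam splitter is the unitary
\[
U\ket{k,l}=\ket{sk+tl,\,-tk+sl},\qquad k,l\in\Z_d^n .
\]
The convolution of two states is
\[
\rho\boxtimes\tau=\trace_2\left[U(\rho\otimes\tau)U^\dag\right].
\]
Its iterates are $\boxtimes^0\rho=\rho$ and $\boxtimes^{N+1}\rho=(\boxtimes^N\rho)\boxtimes\rho$.
\end{Def}

We need one property of the convolution. It comes from~\cite{BGJb}, and we include the computation.

\begin{lem}[\bf Convolution-multiplication duality]\label{lem:dual}
For all states $\rho,\tau$ and all $x\in V^n$,
\[
\Xi_{\rho\boxtimes\tau}(x)=\Xi_\rho(sx)\,\Xi_\tau(tx).
\]
\end{lem}

\begin{proof}
The first output of $U$ is $sk+tl$, and adding $(sq,tq)$ to the input adds $(q,0)$ to the output. Therefore
\[
U^\dag(Z^pX^q\otimes I)U=Z^{sp}X^{sq}\otimes Z^{tp}X^{tq}.
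\]
Since $\zeta^d=1$ and $s^2+t^2=1$ in $\Z_d$, this reads $U^\dag(w(x)\otimes I)U=w(sx)\otimes w(tx)$. Take adjoints, and then expectations in $\rho\otimes\tau$.
\end{proof}

\subsection{Basic properties of quantum entropy}

Logarithms are natural, and functions of a positive operator are taken on its support.

\begin{Def}[\bf Entropy and relative entropy]
For states $\sigma,\tau$ with $\operatorname{supp}\sigma\subseteq\operatorname{supp}\tau$, let
\[
S(\sigma)=-\Tr{\sigma\log\sigma},\quad
D(\sigma\|\tau)=-S(\sigma)-\Tr{\sigma\log\tau}.
\]
For $1<\alpha<\infty$, the R\'enyi versions are
\begin{align*}
S_\alpha(\sigma)&=\frac{1}{1-\alpha}\log\Tr{\sigma^\alpha},\\
D_\alpha(\sigma\|\tau)&=\frac1{\alpha-1}\log
\Tr{\left(\tau^{\frac{1-\alpha}{2\alpha}}\sigma\,\tau^{\frac{1-\alpha}{2\alpha}}\right)^\alpha}.
\end{align*}
The orders $1$ and $\infty$ are defined as limits, so $S_1=S$ and $D_1=D$.
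\end{Def}

If $r_i$ are the nonzero eigenvalues of $\sigma$, concavity of the logarithm gives
\begin{equation}\label{eq:jensen}
-S(\sigma)=\sum_ir_i\log r_i\leq\log\sum_i r_i^2=\log\Tr{\sigma^2}.
\end{equation}
For the R\'enyi theorem only, we also use the standard facts that $S_\alpha$ is nonincreasing in $\alpha$ and that $S_\infty(\sigma)=-\log\max_ir_i$.

\section{Entropic q-CLT for DV systems}

The following lemma contains everything we need about mean states. It applies to qubits as well.

\begin{lem}[\bf The mean state is a group average]\label{lem:avg}
For every state $\rho$, the set $G_\rho$ is a subgroup of $V^n$, and there is an orthogonal projection $P$ such that
\[
P\rho=\rho,\qquad \M(\rho)=\frac{P}{R(\rho)},\qquad R(\rho)=\frac{d^n}{|G_\rho|}.
\]
\end{lem}

\begin{proof}
The unitaries $g=c\,w(x)$, with $|c|=1$, that satisfy $g\rho=\rho$ form a group $\Gamma$. The condition $g\rho=\rho$ is equivalent to $\Tr{g\rho}=1$, because
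\[
\norm{(g-I)\sqrt\rho}_2^2=2-2\operatorname{Re}\Tr{g\rho}.
\]
Since $\Tr{g\rho}=c\,\overline{\Xi_\rho(x)}$, the condition says that $c=\Xi_\rho(x)$. Thus
\[
\Gamma=\{\Xi_\rho(x)w(x):x\in G_\rho\}.
\]
Labels add under multiplication, so $G_\rho$ is a subgroup. The average
\[
P=\frac1{|\Gamma|}\sum_{g\in\Gamma}g=\frac{d^n}{|G_\rho|}\M(\rho)
\]
satisfies $P\rho=\rho$. Also $P^\dag=P=P^2$, since inversion and multiplication by a fixed element both permute $\Gamma$. The rank of $P$ is its trace $d^n/|G_\rho|$.
\end{proof}

Dividing \eqref{eq:parseval} by $|G_\rho|$ now gives
\begin{equation}\label{eq:chi}
\chi(\rho):=R(\rho)\Tr{\rho^2}-1=\frac1{|G_\rho|}\sum_{x\notin G_\rho}|\Xi_\rho(x)|^2 .
\end{equation}

\subsection{Entropic q-CLT for qudit systems}\label{sec:qudit}

\begin{thm}[{\bf Entropic q-CLT}~{\cite[Theorem~15]{BGJ}}]\label{thm:main}
Let $d,s,t$ be as in Definition~\ref{def:conv}. Let $\rho$ be any $n$-qudit state and $N\geq0$ an integer, and put
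\[
\varepsilon_N=(1-MG(\rho))^{2N}\left(R(\rho)\Tr{\rho^2}-1\right).
\]
Then
\begin{align*}
D(\boxtimes^N\rho\,\|\,\M(\boxtimes^N\rho))
&=S(\M(\rho))-S(\boxtimes^N\rho)\\
&\leq\log(1+\varepsilon_N)\leq\varepsilon_N ,
\end{align*}
and $\varepsilon_N\to0$ as $N\to\infty$.
\end{thm}

\begin{proof}
Write $\sigma=\boxtimes^N\rho$, $G=G_\rho$, and $R=R(\rho)$. Iterating Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:product}
|\Xi_\sigma(x)|=\prod_{j=0}^N|\Xi_\rho(a_jx)|,
\end{equation}
where $a_0=s^N$ and $a_j=s^{j-1}t$ $(j\geq1)$ are invertible in $\Z_d$. As $G$ is a subgroup, each map $x\mapsto a_jx$ permutes $G$ and permutes its complement. So every factor in \eqref{eq:product} equals $1$ if $x\in G$, and every factor is less than $1$ if $x\notin G$. Hence $G_\sigma=G$ and $R(\sigma)=R$.

For $x\notin G$, bound the factors with $j\geq1$ by $1-MG(\rho)$. Squaring, summing over these $x$, and using \eqref{eq:chi}, we get
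\begin{equation}\label{eq:decay}
\chi(\sigma)\leq(1-MG(\rho))^{2N}\chi(\rho)=\varepsilon_N .
\end{equation}

By Lemma~\ref{lem:avg}, $S(\M(\rho))=\log R$, and $\M(\sigma)$ acts as the scalar $1/R$ on the support of $\sigma$. Therefore
\begin{align*}
D(\sigma\|\M(\sigma))&=\log R-S(\sigma)\\
&\leq\log\left(R\Tr{\sigma^2}\right)\\
&\leq\log(1+\varepsilon_N)\leq\varepsilon_N,
\end{align*}
where \eqref{eq:jensen} gives the second line and \eqref{eq:decay} the third.

Finally, either $0<MG(\rho)<1$, or $\Xi_\rho$ vanishes outside $G$ and $\chi(\rho)=0$. In both cases $\varepsilon_N\to0$.
\end{proof}

\begin{Rem}[\bf Comparison with the original proof]
The steps \eqref{eq:jensen} and \eqref{eq:decay} are shared with~\cite{BGJ}. Lemma~\ref{lem:avg} takes the place of three other components of that proof.
\begin{enumerate}
\item The mean state is a minimal stabilizer-projection state~\cite[Proposition~13]{BGJb}. This rests on Lemmas~14, 15, and~17 there, and on the existence of a Clifford unitary that sends independent commuting Weyl operators to $Z_1,\dots,Z_r$.
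\item The identity $D(\rho\|\M(\rho))=S(\M(\rho))-S(\rho)$ is taken from the extremality theorem~\cite[Theorem~22]{BGJb}. Its proof uses the normal form again, the vanishing of $\Xi_\rho$ outside the commutant (Lemma~16), the Clifford covariance of $\M$ (Lemma~18), and a twirling formula.
\item The rank is computed in~\cite{BGJ} from a product of projections, one for each generator of the stabilizer group.
\end{enumerate}
The proof above chooses no generators, and it uses neither symplectic linear algebra nor a Clifford normal form. It does not even use that $\Gamma$ is abelian. The extremality theorem also says that $\M(\rho)$ is the minimal stabilizer-projection state closest to $\rho$. The q-CLT does not need that statement, and we do not reprove it.

Primality entered only through the invertibility of $s$ and $t$. The same proof therefore works for any odd $d\geq3$ and any units $s,t\in\Z_d$ with $s^2+t^2=1$.
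\end{Rem}

The other versions of the q-CLT can be read from the spectrum of $\sigma=\boxtimes^N\rho$. Write its eigenvalues on the support of $\M(\sigma)$ as $(1+u_i)/R$, for $i=1,\dots,R$, and let $\E$ denote the uniform average over $i$. Then $\Tr{\sigma}=1$ and \eqref{eq:decay} give
\begin{equation}\label{eq:u}
\E u=0,\qquad \E u^2=\chi(\sigma)\leq\varepsilon_N,\qquad -1\leq u_i\leq\sqrt{R\varepsilon_N}.
\end{equation}

\begin{cor}[\bf Trace distance]\label{cor:trace}
Under the assumptions of Theorem~\ref{thm:main},
\[
\norm{\boxtimes^N\rho-\M(\boxtimes^N\rho)}_1\leq\sqrt{\varepsilon_N}.
\]
If $\rho$ has zero mean, that is, $\Xi_\rho=1$ on $G_\rho$, then $\M(\boxtimes^N\rho)=\M(\rho)$.
\end{cor}

\begin{proof}
The norm equals $\E|u|\leq(\E u^2)^{1/2}$. In the zero-mean case, Lemma~\ref{lem:dual} gives $\Xi_\sigma=1$ on $G_\sigma=G_\rho$.
\end{proof}

This removes the factor $\sqrt2$ from the second bound in~\cite[Corollary~16]{BGJ}, which was obtained from Pinsker's inequality.

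\begin{thm}[\bf R\'enyi entropic q-CLT]\label{thm:renyi}
Under the assumptions of Theorem~\ref{thm:main}, put
\[
\delta_N=(1-MG(\rho))^NR(\rho)\sqrt{\Tr{\rho^2}-\frac1{R(\rho)}}.
\]
For every $\alpha\in[1,\infty]$,
\begin{align}
D_\alpha(\boxtimes^N\rho\,\|\,\M(\boxtimes^N\rho))
&=S_\alpha(\M(\rho))-S_\alpha(\boxtimes^N\rho)\nonumber\\
&\leq\log(1+\delta_N)\leq\delta_N,\label{eq:renyi}
\end{align}
and $\delta_N\to0$. For finite $\alpha$, the same divergence is also at most
\begin{equation}\label{eq:finite}
\begin{cases}
\log(1+\varepsilon_N), & 1\leq\alpha\leq2,\\[2pt]
\frac\alpha2(1+\delta_N)^{\alpha-2}\,\varepsilon_N, & 2<\alpha<\infty.
\end{cases}
\end{equation}
\end{thm}

\begin{proof}
Note that $\delta_N=\sqrt{R\varepsilon_N}\to0$. By Lemma~\ref{lem:avg}, $S_\alpha(\M(\rho))=\log R$ and
\[
D_\alpha(\sigma\|\M(\sigma))=\log R-S_\alpha(\sigma).
\]
This is nondecreasing in $\alpha$. Its values at $\alpha=\infty$ and $\alpha=2$ are $\log(1+\max_iu_i)$ and $\log(1+\E u^2)$. So \eqref{eq:u} gives \eqref{eq:renyi} and the first case of \eqref{eq:finite}.

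For $2<\alpha<\infty$ and $-1\leq u\leq\delta_N$, Taylor's theorem gives
\[
(1+u)^\alpha\leq1+\alpha u+\frac{\alpha(\alpha-1)}2(1+\delta_N)^{\alpha-2}u^2 .
\]
The divergence equals $(\alpha-1)^{-1}\log\E(1+u)^\alpha$. The second case now follows from \eqref{eq:u} and $\log(1+v)\leq v$.
\end{proof}

The bound \eqref{eq:renyi} is~\cite[Theorem~18]{BGJ}, and \eqref{eq:finite} doubles its exponent. The range $\alpha\leq2$ of \eqref{eq:finite} is already implicit in the proof of~\cite[Theorem~15]{BGJ}.

\subsection{Entropic q-CLT for qubit systems}\label{sec:qubit}

The equation $s^2+t^2=1$ has no solution with $s,t\neq0$ in $\Z_2$. For qubits, \cite{BGJ} uses the following convolution from~\cite{BGJc}.

\begin{Def}[\bf Qubit convolution]
Let $d=2$ and let $K\geq3$ be odd. On $K$ registers of $n$ qubits, let $W$ be the CNOT circuit that adds the first register to each of the others, and then adds all the others to the first:
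\[
W\ket{k_1,\dots,k_K}=\Big|\sum_{j=1}^Kk_j,\ k_1+k_2,\ \dots,\ k_1+k_K\Big\rangle .
\]
Set $\boxtimes_K\rho=\trace_{2,\dots,K}\left[W\rho^{\otimes K}W^\dag\right]$.
\end{Def}

\begin{thm}[\bf Entropic and R\'enyi q-CLT for qubits]
Let $\rho$ be any $n$-qubit state and let $K\geq3$ be odd. The conclusions of Theorems~\ref{thm:main} and~\ref{thm:renyi} hold with $N=K-1$ and with $\boxtimes_K\rho$ in place of $\boxtimes^N\rho$.
\end{thm}

\begin{proof}
The first output of $W$ is $\sum_jk_j$. Since $K$ is odd, adding $q$ to every input adds $(q,0,\dots,0)$ to the output. Therefore
\[
W^\dag(Z^pX^q\otimes I)W=(Z^pX^q)^{\otimes K},
\]
and so $|\Xi_{\boxtimes_K\rho}|=|\Xi_\rho|^K$. This is \eqref{eq:product} with $N=K-1$ and all $a_j=1$. The proofs of the two theorems use no other property of the convolution.
\end{proof}

This includes Theorems~21 and~22 of~\cite{BGJ}.

\section{Conclusion}

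The entropic q-CLT for DV systems follows from one group average, Parseval's identity, and Jensen's inequality. The convolution enters only through the product formula \eqref{eq:product}, so a single proof serves for qudits and for qubits.

The argument leaves open the right dependence on the number of qudits. For a product $\rho=\tau^{\otimes n}$ of one-qudit states, the prefactor in Theorem~\ref{thm:main} is $\chi(\rho)=(1+\chi(\tau))^n-1$. Applying the theorem to each qudit and adding the relative entropies replaces it by $n\chi(\tau)$. For which entangled states can the prefactor be taken polynomial in $n$?

\end{document}
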